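# Hardness of Observational Equivalence in Causal Graphs with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two causal graphs are observationally equivalent if they can generate the same distributions of the observed variables. When every variable is observed, equivalence has a simple graphical characterization. However, unobserved variables give rise to inequality constraints, and no general characterization is known in their presence. We show that deciding observational equivalence is coNP-hard, even when one of the graphs is a complete DAG. We also disprove the conjecture of Henson, Lal and Pusey that four graph transformations detect every graph without inequality constraints. Both results rest on a new sufficient condition under which a graph generates all distributions. Finally, we illustrate the construction in a small example.

## 1 Introduction

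A causal graph can be confronted with observational data only through the distributions that it allows. If two graphs allow the same distributions, no amount of such data can rule out one of them while retaining the other. Knowing when this happens is thus a basic question in causal discovery and in model testing.

In the literature, equivalence of graphs has been studied at several levels of detail. For directed acyclic graphs (DAGs) without unobserved variables, it is decided by the skeleton and the unshielded colliders (Verma and Pearl, 1990). With unobserved variables, one can still test in polynomial time whether two graphs imply the same conditional independences (Ali et al., 2009). Further equality constraints are described by the nested Markov model (Evans, 2018; Richardson et al., 2023). A graph may also imply inequalities, such as Bell's inequalities (Bell, 1964) or the instrumental inequality (Pearl, 1995). The relation that accounts for all constraints is called observational or distributional equivalence.

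This last relation is the subject of the present paper. Sufficient conditions are given by graph transformations (Henson et al., 2014; Evans, 2016; Ansanelli et al., 2025), and inequivalence can often be shown by inflation (Wolfe et al., 2019) or by comparing the possible supports (Fraser, 2020). Ansanelli et al. (2025) classify the graphs with three observed variables completely and those with four partially. To our knowledge, neither a general criterion nor a hardness result has been available.

The best understood special case asks whether a graph imposes anything beyond its conditional independences. Evans (2023) showed that a graph has no inequality constraints exactly when it is equivalent to a DAG without unobserved variables. Henson et al. (2014) gave four transformations that can certify such an equivalence, and conjectured that they always suffice. This *HLP conjecture* has been supported by systematic studies of small graphs (Henson et al., 2014; Pienaar, 2017; Khanna et al., 2024).

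We show that the HLP conjecture is false and that observational equivalence is coNP-hard. Both results already hold for the question of whether a graph allows *every* distribution. We partition the observed vertices into clusters and hide one unobserved variable from each cluster. If there are many clusters and no independent set meets more than a few of them, then under a mild further condition the graph allows every distribution. An independent set that meets all clusters can instead force a constraint. Telling these cases apart amounts to approximating the independence number of a graph.

Section 2 contains the definitions and the earlier results that we use. In Section 3 we introduce the class of graphs and describe their distributions. The main results are stated in Section 4 and illustrated in Section 5. Section 6 discusses limitations and open questions.

## 2 Notation and Definitions

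A *causal graph* is a DAG $\mathcal G=(V\cup U,E)$ with observed vertices $V$ and unobserved vertices $U$. An unobserved vertex may have any number of children. We adopt the following conventions:

- $\mathrm{Pa}(w)$ is the set of parents of $w$, and $\mathrm{Pa}_V(w)=\mathrm{Pa}(w)\cap V$.
- We write $w\rightsquigarrow w'$ if there is a directed path of positive length from $w$ to $w'$ whose interior vertices are all unobserved.
- Each $v\in V$ has a finite state space $\mathcal X_v$, and $\mathcal X=\prod_{v\in V}\mathcal X_v$. The total mass of a measure $\nu$ on $\mathcal X$ is $|\nu|$.
- $\alpha(\Gamma)$ is the size of a largest independent set in an undirected graph $\Gamma$.

**Definition 1 (Realizability).** A structural causal model on $\mathcal G$ defines a variable $X_w=f_w(X_{\mathrm{Pa}(w)},\varepsilon_w)$ for every vertex $w$, with measurable functions $f_w$ and independent error terms $\varepsilon_w$. The state spaces of unobserved variables are unrestricted. A distribution on $\mathcal X$ is *realizable* in $\mathcal G$ if it is the law of $X_V$ in such a model.

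**Definition 2 (Observational equivalence).** Two causal graphs with the same observed vertices are *observationally equivalent* if they have the same realizable distributions for every choice of finite state spaces.

Two classes of graphs have particularly simple sets of realizable distributions.

**Definition 3 (Algebraic and saturated graphs).** A causal graph is *algebraic* if, for all finite state spaces, every distribution that satisfies the conditional independences implied by d-separation among the observed vertices is realizable. It is *saturated* if, for all finite state spaces, every distribution is realizable.

A saturated graph is algebraic, and a graph is saturated exactly when it is observationally equivalent to a complete DAG on $V$. The standard tool for proving that a graph is algebraic is the following.

**Proposition 4 (Henson et al., 2014).** *Suppose that a causal graph $\mathcal H$ is obtained from $\mathcal G$ by one of these transformations:*

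1. *removing an edge;*
2. *removing an isolated unobserved vertex;*
3. *adding an edge $w\to w'$ when $w\rightsquigarrow w'$;*
4. *adding an edge $w\to w'$ when $\mathrm{Pa}(w)\subseteq\mathrm{Pa}(w')$ and $\mathrm{Pa}(w)$ contains an unobserved vertex.*

*Then every distribution realizable in $\mathcal H$ is realizable in $\mathcal G$.*

We call $\mathcal G$ *HLP-reducible* if a sequence of these transformations produces a DAG that has no unobserved vertices and implies no additional conditional independences on $V$. Every HLP-reducible graph is algebraic. The HLP conjecture asserts the converse.

Our hardness result uses the gap form of the inapproximability of the independence number.

**Proposition 5 (Zuckerman, 2007, building on Håstad, 1999).** *For every $\epsilon>0$, there is a deterministic polynomial-time map from Boolean formulas to undirected graphs $\Gamma$ with the following property. If $\Gamma$ has $n$ vertices, then $\alpha(\Gamma)\ge n^{1-\epsilon}$ when the formula is satisfiable, and $\alpha(\Gamma)\le n^{\epsilon}$ otherwise.*

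## 3 Cluster Complement Graphs

We study graphs in which every observed variable has access to all unobserved variables but one, as in the number-on-the-forehead model of Chandra et al. (1983). Proofs for this section are given in Appendix A.

**Definition 6 (Cluster complement graph).** Take a DAG on $V$ and a partition of $V$ into at least two nonempty clusters $(T_k)_{k\in K}$. The *cluster complement graph* is obtained by adding, for every $k\in K$, a parentless unobserved vertex $u_k$ whose children are the vertices of $V\setminus T_k$.

A change in $u_k$ can reach a vertex of $T_k$ only through an observed parent. The next two definitions express this restriction.

**Definition 7 (Admissibility).** A vertex $v\in V$ is an *origin* of a pair $x,x'\in\mathcal X$ if $x_v\ne x'_v$ while $x$ and $x'$ agree on $\mathrm{Pa}_V(v)$. The pair is *admissible for $k$* if it has no origin in $T_k$.

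**Definition 8 (Sampler).** A *sampler* is a measurable map $\varphi$ from a product of probability spaces $\prod_{k\in K}\Omega_k$ to $\mathcal X$ such that $\varphi(\omega),\varphi(\omega')$ is admissible for $k$ whenever $\omega$ and $\omega'$ differ only in coordinate $k$.

Admissibility is the only restriction that the graph imposes. The finiteness assertion below uses the convexity argument of Rosset et al. (2018).

**Lemma 9.** *A distribution is realizable in a cluster complement graph if and only if it is the law of a sampler. The sampler can be chosen so that every $\Omega_k$ has at most $|\mathcal X|$ points, all of positive probability.*

We next single out two vertices that play a special role.

**Definition 10 (Doubly rooted graph, width).** A cluster complement graph is *doubly rooted* if its clusters are $T_a=\{a\}$, $T_b=\{b\}$ and $T_1,\dots,T_m$ with $m\ge1$, and every vertex of $T_1\cup\dots\cup T_m$ is a child of $a$ or of $b$. Its *width* is the largest number of clusters among $T_1,\dots,T_m$ that a set of pairwise nonadjacent observed vertices can meet.

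In such a graph, we call $x_a$ the *row* and $x_b$ the *column* of $x\in\mathcal X$. Two points are *separated* if they differ in both row and column.

**Lemma 11.** *In a doubly rooted graph of width $s$:*

1. *Two points in the same row are admissible for $a$, and two points in the same column are admissible for $b$.*
2. *Two equal or separated points are admissible for every $t\in\{1,\dots,m\}$.*
3. *Any two points are admissible for all but at most $s$ indices $t\in\{1,\dots,m\}$.*

Our examples come from the following construction, which resembles the conflict graphs of Feige et al. (1996).

**Definition 12 (The graph $\mathcal G(\Gamma,m)$).** Let $\Gamma$ be a nonempty undirected graph and let $m\ge1$. The observed vertices of the cluster complement graph $\mathcal G(\Gamma,m)$ are $a$, $b$ and the vertices $a_{t,w}$, $b_{t,w}$, where $1\le t\le m$ and $w$ is a vertex of $\Gamma$. The edges between observed vertices are:

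- $a\to a_{t,w}$ and $b\to b_{t,w}$ for all $t$ and $w$;
- $a_{t,w}\to a_{t',w'}$ and $b_{t,w}\to b_{t',w'}$ whenever $t<t'$ and $w,w'$ are equal or adjacent in $\Gamma$.

The clusters are $\{a\}$, $\{b\}$ and, for each $t$, the set $T_t$ of all $a_{t,w}$ and $b_{t,w}$.

**Lemma 13.** *The graph $\mathcal G(\Gamma,m)$ is doubly rooted and has width at most $2\alpha(\Gamma)$. Any two of its observed vertices have a common unobserved parent, so it implies no conditional independence among them.*

## 4 Observational Equivalence of Cluster Complement Graphs

In this section we first show that a doubly rooted graph is saturated when its width is small relative to the number of clusters. We then give a contrasting condition for a constraint and derive the consequences. Proofs are collected in Appendix B.

Fix a doubly rooted graph of width $s$ with $m\ge3$. The samplers that we construct are functions of independent uniform variables $\omega_a,\omega_b,\omega_1,\dots,\omega_m$ on $[0,1]$. A sampler is *basic* if it depends only on $\omega_a$, $\omega_b$ and $\omega_1$. By Lemma 11, a distribution within one row has a sampler depending only on $\omega_a$, and a distribution within one column has a sampler depending only on $\omega_b$.

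The first step shows that a fixed fraction of any distribution has a basic sampler. It is essential that this fraction does not depend on the state spaces. Let $\eta=2^{-10}$.

**Lemma 14 (Extraction).** *For every nonzero measure $\nu$ on $\mathcal X$, there is a basic sampler with values in the support of $\nu$ whose law $q$ satisfies $\eta|\nu|\,q\le\nu$.*

Repeated extraction writes any distribution as a mixture of realizable ones. This does not yet prove realizability, because no unobserved variable is available to all vertices for choosing the component. We therefore specify when one sampler can take over from another.

**Definition 15 (Linked samplers).** Two samplers $\varphi,\psi$ are *linked* if one of the following holds:

- **(L1)** For every $\omega$, the points $\varphi(\omega)$ and $\psi(\omega)$ are equal or separated.
- **(L2)** Both depend only on $\omega_a$ and $\omega_b$. If either depends on $\omega_a$, all values of both lie in one row. If either depends on $\omega_b$, all values of both lie in one column.

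An arbitrary measure of small mass can be attached to a sampler from which it is separated.

**Lemma 16 (Attachment).** *Let $\varphi$ be a basic sampler with law $q$. Let $\nu$ be a measure with $|\nu|\le\eta/4$ such that every point of its support is separated from every value of $\varphi$. Then $(1-|\nu|)q+\nu$ has a sampler that is linked with $\varphi$ and depends only on $\omega_a,\omega_b,\omega_1,\omega_2,\omega_3$.*

The remaining variables select a sampler from a chain by a vote. Each transition in the chain disregards the at most $s$ voters for which it would be inadmissible. As in collective coin flipping (Ben-Or and Linial, 1985), a set of far fewer than $\sqrt m$ voters has little influence on the total.

**Lemma 17 (Mixing).** *Let $\varphi_1,\dots,\varphi_n$ be samplers with laws $q_1,\dots,q_n$ that depend only on $\omega_a,\omega_b,\omega_1,\omega_2,\omega_3$, and suppose that consecutive samplers are linked. Let $\gamma_1,\dots,\gamma_n\ge\delta>0$ sum to one. If*

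$$m-3-s>\left(\frac{2s+3}{\delta}\right)^2,$$

*then $\sum_j\gamma_jq_j$ is realizable.*

Every distribution can be arranged into such a chain with weights bounded below by an absolute constant. This gives our central result.

**Theorem 18.** *A doubly rooted graph of width $s$ is saturated if $m\ge Cs^2$, where $C=2^{161}$. In particular, $\mathcal G(\Gamma,m)$ is saturated if $m\ge4C\alpha(\Gamma)^2$.*

A large independent set has the opposite effect. The obstruction is a form of the incompatibility of the W distribution with the triangle graph (Wolfe et al., 2019).

**Theorem 19.** *If $\alpha(\Gamma)\ge m$, there is a set of three points in $\{0,1\}^V$ that is not the support of any distribution realizable in $\mathcal G(\Gamma,m)$.*

By the cardinality bound in Lemma 9, the set of realizable distributions is a finite union of compact sets. Theorem 19 therefore also excludes some strictly positive distributions.

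The transformations of Proposition 4 cannot detect the saturation established by Theorem 18.

**Theorem 20.** *No graph $\mathcal G(\Gamma,m)$ is HLP-reducible. Consequently, if $\Gamma$ is a single vertex and $m\ge4C$, then $\mathcal G(\Gamma,m)$ is algebraic but not HLP-reducible, and the HLP conjecture is false.*

Combining Theorems 18 and 19 with Proposition 5 shows that the difficulty is not specific to these four transformations.

**Theorem 21.** *Each of the following problems is coNP-hard under polynomial-time many-one reductions:*

1. *deciding whether a causal graph is saturated;*
2. *deciding whether two causal graphs are observationally equivalent, even if one is a complete DAG without unobserved vertices;*
3. *deciding whether a causal graph is algebraic;*
4. *deciding whether a causal graph is observationally equivalent to some DAG without unobserved vertices.*

*The same holds if all observed state spaces are fixed to be $\{0,1\}$.*

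**Corollary 22.** *Unless $\mathrm{NP}=\mathrm{coNP}$, no sound system of rules provides, for every observationally equivalent pair, a derivation that has polynomial size and can be checked in polynomial time.*

## 5 Demonstration

We illustrate the results with the graphs of Theorem 20. When $\Gamma$ is a single vertex, the observed part of $\mathcal G(\Gamma,m)$ consists of two disjoint complete DAGs, ordered as

$$a,a_1,\dots,a_m\qquad\text{and}\qquad b,b_1,\dots,b_m.$$

The variable $u_a$ is hidden only from $a$, the variable $u_b$ only from $b$, and $u_t$ only from $a_t$ and $b_t$.

For $m=1$ there are four observed vertices. By Theorem 19 and its proof, the support of $(X_a,X_{a_1},X_b,X_{b_1})$ cannot be $\{0000,1001,0110\}$.

For $m=3$ we can see how voting works. Let $o$ be the zero vector. Let $y^t$ have ones exactly at $a,b_t,\dots,b_3$, and let $z^t$ have ones exactly at $b,a_t,\dots,a_3$. Consider

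$$p(o)=\tfrac12,\qquad p(y^t)=p(z^t)=\tfrac1{12},\qquad t=1,2,3.$$

No single unobserved variable can draw this distribution. The pair $o,y^t$ is inadmissible for $a$ and for $t$, and the pair $o,z^t$ is inadmissible for $b$. Nevertheless, $p$ is realizable as follows:

1. Let $u_b$ supply a uniform index $I\in\{1,2,3\}$, let $u_a$ supply a uniform index $J\in\{1,2,3\}$, and let $u_1,u_2,u_3$ each supply a fair bit.
2. Let $A_t$ indicate that $I=t$ and that the two bits other than bit $t$ are zero. Let $B_t$ indicate that $J=t$ and that these two bits are one.
3. Set $X_a=\max_tA_t$ and $X_b=\max_tB_t$, and set
$$X_{b_t}=\max(A_t,X_{b_1},\dots,X_{b_{t-1}}),\qquad X_{a_t}=\max(B_t,X_{a_1},\dots,X_{a_{t-1}}).$$

No equation uses a variable hidden from its vertex. Any two pairs of bits overlap, so at most one of the six indicators equals one, and each does so with probability $1/12$. The resulting law is $p$. In the language of Section 4, the vote selects among three samplers with outputs $y^I$, $o$ and $z^J$.

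## 6 Discussion

We examined when two causal graphs with unobserved variables allow exactly the same distributions. We found graphs that allow every distribution, although the transformations of Henson et al. (2014) cannot establish this. The same family shows that observational equivalence is coNP-hard. None of its members implies a conditional independence, so the known polynomial-time tests for independence models do not distinguish them.

The counterexample is very large. We have not optimized the constant in Theorem 18, and our results are consistent with the evidence for the HLP conjecture in small graphs. The smallest counterexample is unknown. Our construction also uses unobserved vertices with many children, so it does not decide either question for semi-Markovian graphs, in which each has two.

Theorem 21 is a lower bound only. We do not know whether observational equivalence over all finite state spaces belongs to coNP, or even whether it is decidable.

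## Appendix A. Proofs for Section 3

**Proof of Lemma 9.** Consider a structural causal model on the graph. Every observed vertex has an unobserved parent, so we may include its error term in that parent. Then $X_V$ is a function $\varphi$ of independent variables $\omega_k$, one for each $u_k$. A vertex $v\in T_k$ is a function of its observed parents and of the coordinates other than $\omega_k$. It therefore cannot be an origin when only $\omega_k$ changes, and $\varphi$ is a sampler.

Now let $\varphi$ be any sampler with law $p$, and fix $k$. By Fubini's theorem, $p$ is the mean of the laws obtained by holding $\omega_k$ fixed. The mean of a bounded finite-dimensional random vector lies in the convex hull of its values. By Carathéodory's theorem, we can thus replace $\Omega_k$ by at most $|\mathcal X|$ of its points, with positive probabilities, without changing $p$. A restriction of a sampler is a sampler, so we may do this for every $k$ in turn.

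It remains to obtain structural equations from a finite sampler. For $v\in T_k$, define

$$f_v\big(x_{\mathrm{Pa}_V(v)},(\omega_l)_{l\ne k}\big)=\varphi(\omega)_v,$$

where $\omega_k$ is any value for which $\varphi(\omega)$ agrees with $x_{\mathrm{Pa}_V(v)}$ on $\mathrm{Pa}_V(v)$. Admissibility makes the result independent of this choice. If there is no such value, define $f_v$ arbitrarily. Induction along a topological order gives $X_V=\varphi(\omega)$. ∎

**Proof of Lemma 11.** A vertex at which two points agree is not an origin. This proves the first assertion and the second assertion for equal points. Separated points differ at both $a$ and $b$, and hence at a parent of every vertex of $T_t$. This completes the second assertion. Finally, two points differ at each origin and agree at its observed parents. Origins are therefore pairwise nonadjacent and meet at most $s$ of the clusters $T_1,\dots,T_m$. ∎

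**Proof of Lemma 13.** The graph is doubly rooted by construction. Take a set of pairwise nonadjacent vertices of the form $a_{t,w}$, and choose one from each cluster that it meets. Their labels $w$ are distinct and pairwise nonadjacent in $\Gamma$, so there are at most $\alpha(\Gamma)$ of them. The same holds for the vertices $b_{t,w}$, which bounds the width.

There are $m+2\ge3$ unobserved vertices, and each observed vertex is a child of all but one. Any two observed vertices thus share an unobserved parent and cannot be d-separated by observed vertices. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 14.** We may assume $|\nu|=1$. A *cell* $(i,j)$ is the set of points with row $i$ and column $j$. Let $r_i$ and $c_j$ be the masses of row $i$ and column $j$. Exchanging $a$ and $b$ if necessary, assume that the set $Q$ of cells with positive mass and $r_i\ge c_j$ has mass at least $1/2$.

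Put $\lambda_{ij}=\nu(i,j)/r_i$ on $Q$ and $\lambda_{ij}=0$ elsewhere. The row sums of $\lambda$ are at most one. So are its column sums, because $\lambda_{ij}\le\nu(i,j)/c_j$ on $Q$.

We first find a union $W$ of cells such that $q=\nu(\,\cdot\mid W)$ satisfies

$$\nu(W)\ge\eta,\qquad \sum_{i}q(j\mid i)\le1\quad\text{for every column }j. \tag{B.1}$$

Here the sum is over the rows of positive probability under $q$. Call a cell of $Q$ *large* if $\lambda_{ij}\ge1/32$, and *small* otherwise.

*Case 1: the large cells have mass at least $1/4$.* Each row and each column contains at most 32 large cells. By Kőnig's edge-coloring theorem, they can be partitioned into 32 matchings between rows and columns. One matching has mass at least $2^{-7}$, and its union satisfies (B.1).

*Case 2: the small cells have mass at least $1/4$.* Retain each row independently with probability $1/64$. The *load* of a column is the sum of $\lambda_{ij}$ over its small cells in retained rows. A small cell is *good* if its row is retained and its column has load at most $1/16$.

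Condition on the row of a given small cell being retained. The other rows contribute an expected load of at most $1/64$ to its column. By Markov's inequality, they contribute at most $1/32$ with probability at least $1/2$. Every small cell is therefore good with probability at least $1/128$.

Let $g_i$ be the sum of $\lambda_{ij}$ over the good cells of row $i$. Then

$$\mathbb E\sum_{i\text{ retained}}r_i\Big(g_i-\frac1{16}\Big)\ \ge\ \frac14\cdot\frac1{128}-\frac1{64}\cdot\frac1{16}=\eta.$$

Fix an outcome for which the sum is at least $\eta$, and let $W$ consist of the good cells in rows with $g_i\ge1/16$. Then $\nu(W)\ge\eta$. On $W$ we have $q(j\mid i)=\lambda_{ij}/g_i\le16\lambda_{ij}$. Every column meeting $W$ has load at most $1/16$, so (B.1) holds.

*The sampler.* The matrix $q(j\mid i)$ has row sums equal to one and column sums at most one. It can be completed to a doubly stochastic matrix by adding rows. By the Birkhoff–von Neumann theorem, there is consequently a random injection $\sigma$ from its rows to the columns with $\mathbb P(\sigma(i)=j)=q(j\mid i)$.

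Use $\omega_a$ to draw $\sigma$ and, for each row $i$, a point $x^{(i)}$ from $\nu$ conditioned on the cell $(i,\sigma(i))$. Use $\omega_1$ to draw a row $i$ from the row marginal of $q$, and output $x^{(i)}$. These are draws from finite distributions, and we implement them so that only outcomes of positive probability occur.

The output has law $q$, and $\eta q\le\nu$. Changing $\omega_a$ preserves the row. Changing $\omega_1$ gives an equal or separated point, because $\sigma$ is injective. By Lemma 11, this is a basic sampler. ∎

**Proof of Lemma 16.** If $\nu=0$, take $\varphi$ itself. Otherwise, apply Lemma 14 repeatedly to the remaining measure, each time subtracting exactly a fraction $\eta$ of its mass. This gives

$$\nu=\sum_{j\ge1}\gamma_jq_j,\qquad \gamma_j=\eta(1-\eta)^{j-1}|\nu|,$$

where $q_j$ has a basic sampler $\varphi_j$ with values in the support of $\nu$. Moreover,

$$\sum_{j\ge1}\sqrt{\gamma_j}=\frac{\sqrt{\eta|\nu|}}{1-\sqrt{1-\eta}}\le2\sqrt{|\nu|/\eta}\le1.$$

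Choose disjoint intervals $I_j\subseteq[0,1]$ of lengths $\sqrt{\gamma_j}$. Define $\psi(\omega)=\varphi_j(\omega)$ if both $\omega_2$ and $\omega_3$ belong to $I_j$, and $\psi(\omega)=\varphi(\omega)$ if there is no such $j$. The law of $\psi$ is $(1-|\nu|)q+\nu$.

Changing a coordinate other than $\omega_2,\omega_3$ leaves the selected sampler unchanged, so the resulting pair is admissible. Changing just one of $\omega_2,\omega_3$ cannot switch between two different samplers $\varphi_j$. It either leaves the output unchanged or switches between $\varphi(\omega)$ and some $\varphi_j(\omega)$, which are separated. Thus $\psi$ is a sampler, and it is linked with $\varphi$ by (L1). ∎

**Proof of Lemma 17.** Write $\beta=(\omega_a,\omega_b,\omega_1,\omega_2,\omega_3)$, $R=\{4,\dots,m\}$ and $d=|R|-s$. For each $j<n$, choose a set $D_j(\beta)\subseteq R$ of size $d$ such that the pair $\varphi_j(\beta),\varphi_{j+1}(\beta)$ is admissible for every $t\in D_j(\beta)$. Lemma 11 allows us to choose this set as a function of the pair alone. If the link satisfies (L1), we choose a constant set.

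*The vote.* Let $F$ be the distribution function of a sum of $d$ independent uniform variables on $[0,1]$, and put

$$Z_j(\omega)=F\Big(\sum_{t\in D_j(\beta)}\omega_t\Big).$$

Since $F$ is continuous, $Z_j$ is uniform on $[0,1]$ conditionally on $\beta$.

Splitting off the first binary digit of each summand writes the sum as $(B+Y)/2$, where $B$ is binomial with parameters $d$ and $1/2$ and is independent of $Y$. Each value of $B$ has probability at most $1/\sqrt d$. Hence $F$ increases by at most $(2\ell+1)/\sqrt d$ on an interval of length $\ell$.

Two subsets of $R$ of size $d$ differ by the exchange of at most $s$ elements. Suppose that $\omega$ and $\omega'$ differ in at most one coordinate. Then the sums defining $Z_j(\omega)$ and $Z_l(\omega')$ differ by at most $s+1$, and so

$$|Z_j(\omega)-Z_l(\omega')|\le\frac{2s+3}{\sqrt d}<\delta\qquad\text{for all }j,l<n. \tag{B.2}$$

Let $E_j=\{Z_j\le\gamma_1+\dots+\gamma_j\}$ for $j<n$, and let $E_n$ be the whole space. By (B.2) and $\gamma_{j+1}\ge\delta$, for such $\omega,\omega'$ we have

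$$\omega\in E_j\quad\Longrightarrow\quad\omega'\in E_{j+1}. \tag{B.3}$$

In particular, $E_1\subseteq\dots\subseteq E_n$. Define $J(\omega)=\min\{j:\omega\in E_j\}$ and $\psi(\omega)=\varphi_{J(\omega)}(\beta)$. Then $\mathbb P(J=j\mid\beta)=\gamma_j$, so the law of $\psi$ is exactly $\sum_j\gamma_jq_j$.

*Admissibility.* Let $\omega,\omega'$ differ only in coordinate $k$. By (B.3), $|J(\omega)-J(\omega')|\le1$. If the two indices agree, both outputs come from the same sampler and are admissible for $k$. Otherwise, we may assume $J(\omega)=j$ and $J(\omega')=j+1$. Then $\omega\in E_j$ and $\omega'\notin E_j$, so $Z_j$ has changed.

If $k\in R$, then $\beta$ has not changed, and necessarily $k\in D_j(\beta)$. The outputs are $\varphi_j(\beta)$ and $\varphi_{j+1}(\beta)$, which are admissible for $k$ by the choice of $D_j$.

If $k\notin R$, then $D_j$ must have changed. The link therefore satisfies (L2), and one of $\varphi_j,\varphi_{j+1}$ depends on $\omega_k$. Either $k=a$ and the outputs lie in one row, or $k=b$ and they lie in one column. They are again admissible for $k$.

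Thus $\psi$ is a sampler, and Lemma 9 completes the proof. ∎

**Proof of Theorem 18.** Let $p$ be any distribution on any finite $\mathcal X$.

*Step 1: blocks.* We partition the rows into bins. A row of probability at least $1/16$ forms its own bin. The other rows are added to bins one at a time, and a bin is closed as soon as its probability reaches $1/16$. There are at most 17 bins, and each is a single row or has probability less than $1/8$. Partition the columns in the same way. A *block* is the intersection of a row bin and a column bin. There are at most $289<2^9$ blocks.

Two blocks, possibly equal, are *neighbors* if they have different row bins and different column bins, or if both lie within one row, or if both lie within one column. A block that is not a neighbor of $B$ shares with $B$ a bin that is not a single row or column. The non-neighbors of $B$ thus have total probability less than $1/4$.

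Call a block *heavy* if its probability is at least $2^{-10}$. The common neighbors of two blocks have total probability more than $1/2$. Hence any two blocks, possibly equal, have a common heavy neighbor.

*Step 2: pieces.* We write $p$ as a mixture of three kinds of pieces.

1. For each heavy block $H$, Lemma 14 gives a distribution $q_H$ on $H$ that has a basic sampler and satisfies $2^{-20}q_H\le p$. We call $q_H$ the *anchor* of $H$, give it weight $2^{-20}$, and subtract it from $p$ with this weight.
2. In each block $B$, apply Lemma 14 to the remaining measure and subtract a fraction $\eta$ of its mass, for as long as that mass exceeds $2^{-42}$. Every piece obtained has weight at least $2^{-52}$. At most $2^{15}$ steps are needed, since $(1-\eta)^{2^{15}}\le e^{-32}<2^{-42}$. Let $\nu_B$ be the final remainder.
3. For each block $B$, choose a heavy neighbor $H$ and form a piece from the measure $2^{-30}q_H+\nu_B$. Deduct $2^{-30}$ from the weight of the anchor of $H$.

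Every anchor retains weight at least $2^{-20}-2^9\cdot2^{-30}=2^{-21}$. In total there are at most $289(2^{15}+2)<2^{24}$ pieces, each of weight at least $2^{-52}$, and their mixture is $p$.

*Step 3: samplers.* Consider a piece of the first or second kind. If its block lies within one row, give it a sampler depending only on $\omega_a$. If its block lies within one column, give it a sampler depending only on $\omega_b$. If both conditions hold, give it both samplers, which are then linked by (L2). If neither holds, use the sampler from Lemma 14. All these samplers are basic and are chosen to take values in the block.

Two such pieces in neighboring blocks have a pair of linked samplers. This follows from (L1) if the blocks differ in both bins, and from (L2) otherwise.

Now consider the piece of the third kind formed from $B$ and $H$. If the two blocks differ in both bins, apply Lemma 16 to a sampler of $q_H$. This is possible because $\nu_B$ accounts for a fraction at most $2^{-12}=\eta/4$ of the piece. Otherwise the two blocks lie within one row or one column, and we sample the entire piece using $\omega_a$ or $\omega_b$, respectively. In each case the sampler is linked with a sampler of $q_H$.

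*Step 4: the chain.* Form a graph whose vertices are the chosen samplers and whose edges are the links. Any two blocks have a common heavy neighbor, so Step 3 shows that this graph is connected. It has fewer than $2^{25}$ vertices. Traversing a spanning tree gives a walk with fewer than $2^{26}$ terms that visits every sampler.

Divide the weight of each piece equally among the positions occupied by its samplers. Every position receives weight at least $\delta=2^{-78}$, and the mixture is still $p$. Since $s\ge1$,

$$m-3-s\ge(2^{161}-4)s^2>25\cdot2^{156}s^2\ge\left(\frac{2s+3}{\delta}\right)^2.$$

By Lemma 17, $p$ is realizable. The assertion about $\mathcal G(\Gamma,m)$ follows from Lemma 13. ∎

**Proof of Theorem 19.** Let $w_1,\dots,w_m$ be distinct, pairwise nonadjacent vertices of $\Gamma$. Let $o$ be the zero vector. Let $y$ have ones exactly at $a$ and all $b_{t,w_t}$, and let $z$ have ones exactly at $b$ and all $a_{t,w_t}$.

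Suppose that a realizable distribution has support $\{o,y,z\}$. By Lemma 9, it has a sampler $\varphi$ on a finite product space whose image is exactly this set.

For every $t$, the vertex $b_{t,w_t}$ is an origin of $o,y$, and $a_{t,w_t}$ is an origin of $o,z$. Neither pair is admissible for $t$. The event $O=\{\varphi=o\}$ therefore does not depend on $\mu=(\omega_1,\dots,\omega_m)$.

The vertices $a$ and $b$ have no observed parents. Hence $X_a$ is a function of $(\omega_b,\mu)$ and $X_b$ is a function of $(\omega_a,\mu)$. Since $y$ occurs, there are $\omega_b^*,\mu^*$ with $X_a(\omega_b^*,\mu^*)=1$. The outcome $X_a=X_b=1$ never occurs, so $X_b(\omega_a,\mu^*)=0$ for every $\omega_a$. At $\mu^*$, the event $O$ thus equals $\{X_a(\omega_b,\mu^*)=0\}$. Because $O$ does not depend on $\mu$, it follows that $O$ does not depend on $\omega_a$ either.

The same argument with $z$ shows that $O$ does not depend on $\omega_b$. Hence $O$ is empty or the whole space, contradicting the assumed support. ∎

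**Proof of Theorem 20.** In any causal graph, call $(u,v)$ a *leading pair* if:

- $v$ is observed;
- either $u=v$, or $u$ is unobserved and $u\rightsquigarrow v$;
- every observed $v'\ne v$ satisfies $v\rightsquigarrow v'$ or $u\rightsquigarrow v'$.

We claim that if a transformation of Proposition 4 turns $\mathcal G$ into $\mathcal H$, and $\mathcal H$ has a leading pair $(u,v)$, then $\mathcal G$ has a leading pair. The first three transformations do not enlarge the relation $\rightsquigarrow$, so the claim holds for them.

Suppose that the fourth transformation adds $w\to w'$, and let $u^*$ be an unobserved parent of $w$. A path that passes through $w$ and then uses the new edge can skip $w$, because every parent of $w$ is a parent of $w'$. Thus $\rightsquigarrow$ can change only for paths starting at $w$. There are three cases.

1. If $w\notin\{u,v\}$, then $(u,v)$ is leading in $\mathcal G$.
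2. Suppose $w=u$, which includes the case $u=v$. A path starting with $w\to w'$ can start with $u^*\to w'$ instead. Any other path from $u$ already exists in $\mathcal G$, and if $u$ is unobserved it can be preceded by $u^*\to u$. If $u=v$, we have the edge $u^*\to v$. Hence $(u^*,v)$ is leading in $\mathcal G$.
3. Suppose $w=v\ne u$. On a path witnessing $u\rightsquigarrow v$, the predecessor of $v$ is unobserved and is also a parent of $w'$. Every vertex reached from $v$ using the new edge is therefore reached from $u$ in $\mathcal G$. Hence $(u,v)$ is leading in $\mathcal G$.

This proves the claim. By Lemma 13, an HLP reduction of $\mathcal G(\Gamma,m)$ would have to end in a DAG on $V$ with no d-separations, that is, in a complete DAG. Its first vertex $v$ gives a leading pair $(v,v)$. By the claim, $\mathcal G(\Gamma,m)$ would then have a leading pair $(u,v)$.

In $\mathcal G(\Gamma,m)$, the relation $\rightsquigarrow$ coincides with the edge relation. By symmetry, assume that $v$ is $a$ or one of the vertices $a_{t,w}$. Neither $b$ nor any $b_{t,w}$ is a child of $v$, so $u$ must be an unobserved parent of all of them. This forces $u=u_a$. As $u_a$ is not a parent of $a$, we have $v\ne a$. But then $a$ is a child of neither $u$ nor $v$, a contradiction.

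The final assertion follows from Theorem 18 with $\alpha(\Gamma)=1$. ∎

**Proof of Theorem 21.** Apply Proposition 5 with $\epsilon=1/4$ to a Boolean formula, obtaining a graph $\Gamma$ with $n$ vertices. Set $m=\lceil n^{3/4}\rceil$. The graph $\mathcal G(\Gamma,m)$ has $2mn+2$ observed and $m+2$ unobserved vertices and can be built in polynomial time.

Assume $n\ge(4C)^4$. If the formula is unsatisfiable, then

$$4C\alpha(\Gamma)^2\le4Cn^{1/2}\le m,$$

and $\mathcal G(\Gamma,m)$ is saturated by Theorem 18. If the formula is satisfiable, then $\alpha(\Gamma)\ge m$, and by Theorem 19 some binary distribution is not realizable. If $n$ is below the constant $(4C)^4$, we compute $\alpha(\Gamma)$ directly and output a fixed instance with the correct answer. This proves the first assertion, both for all finite state spaces and for binary ones.

The second assertion follows by comparing with a complete DAG. By Lemma 13, $\mathcal G(\Gamma,m)$ is algebraic exactly when it is saturated, which gives the third.

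For the fourth, recall that any two observed vertices of $\mathcal G(\Gamma,m)$ share an unobserved parent. They can therefore be equal fair bits while all other observed variables are constant. In a DAG without unobserved vertices, this is possible only if the two vertices are adjacent. Any such DAG equivalent to $\mathcal G(\Gamma,m)$ must thus be complete, and the question again reduces to saturation. These arguments apply unchanged to binary state spaces. ∎

**Proof of Corollary 22.** Such derivations would place observational equivalence in NP. Theorem 21 would then give $\mathrm{coNP}\subseteq\mathrm{NP}$, and hence $\mathrm{NP}=\mathrm{coNP}$. ∎

## References

R. A. Ali, T. S. Richardson, and P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics*, 37(5B), 2009.

M. M. Ansanelli, E. Wolfe, and R. W. Spekkens. The observational partial order of causal structures with latent variables. arXiv:2502.07891, 2025.

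J. S. Bell. On the Einstein Podolsky Rosen paradox. *Physics*, 1(3), 1964.

M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *Foundations of Computer Science*, 1985.

A. K. Chandra, M. L. Furst, and R. J. Lipton. Multi-party protocols. In *Symposium on Theory of Computing*, 1983.

R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43(3), 2016.

R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A), 2018.

R. J. Evans. Latent-free equivalent mDAGs. *Algebraic Statistics*, 14(1), 2023.

U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2), 1996.

T. C. Fraser. A combinatorial solution to causal compatibility. *Journal of Causal Inference*, 8(1), 2020.

J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 182, 1999.

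J. Henson, R. Lal, and M. F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. *New Journal of Physics*, 16:113043, 2014.

S. Khanna, M. M. Ansanelli, M. F. Pusey, and E. Wolfe. Classifying causal structures: Ascertaining when classical correlations are constrained by inequalities. *Physical Review Research*, 6:023038, 2024.

J. Pearl. On the testability of causal models with latent and instrumental variables. In *Uncertainty in Artificial Intelligence*, 1995.

J. Pienaar. Which causal structures might support a quantum–classical gap? *New Journal of Physics*, 19:043021, 2017.

T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51(1), 2023.

D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 2018.

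T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence*, 1990.

E. Wolfe, R. W. Spekkens, and T. Fritz. The inflation technique for causal inference with latent variables. *Journal of Causal Inference*, 7(2), 2019.

D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.
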